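# The Query Cost of Certifying Smoothed Embeddings in Few-Shot Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A smoothed embedding averages a unit-norm encoder over noisy copies of its input, and a few-shot classifier assigns this average to the nearest class prototype. We determine how many evaluations of the encoder are needed to certify such a classifier on random classes. For standard Gaussian data in $\mathbb R^D$, certifying an $\ell_2$ radius $r$ with error probability $\alpha\ge e^{-r^2/4}$ takes $\Omega(r\ln(1/\alpha))$ evaluations. This holds for every encoder, every embedding dimension, every atomless noise (even input-dependent), and every adaptive black-box certifier. A periodic additive noise matches the bound for $r$ up to order $\sqrt D$. Gaussian noise does not: with $n$ Monte Carlo samples and $N=n/\ln(1/\alpha)$, its asymptotic limit is $N/(2e\sqrt{\ln N})$, and this constant is sharp.

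## 1 Introduction

In few-shot learning, the encoder is fixed before the classes are known. Each new class is represented by a prototype computed from a few examples [1]. Pautov et al. [2] brought randomized smoothing [3, 4] to this setting. They replace an encoder $f:\mathbb R^D\to S^{d-1}$ by

$$g(x)=\mathbb E_{\varepsilon\sim\mathcal N(0,\sigma^2I)}f(x+\varepsilon),$$

bound the Lipschitz constant of $g$, and obtain a certified radius from Monte Carlo samples of $f$. They name the computational cost of certification as a direction for future work.

This pipeline can be improved in many places. One can train a better encoder, enlarge $d$, change the noise, tighten the certificate, or query $f$ adaptively. We ask how much all these changes can achieve together.

Known impossibility results do not answer this question. The curse of dimensionality for smoothing concerns $\ell_p$ attacks with $p>2$. Concentration of measure limits the robustness of a fixed classifier, but a few-shot classifier changes with the task, and its true robust radius can be of order $\sqrt D$. We show that concentration instead limits how cheaply this robustness can be verified.

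**The results are the following:**

- We prove a query lower bound that holds for all encoders, all atomless smoothing rules and all black-box certifiers. For Gaussian data it is linear in the certified radius.
- We construct an additive noise, an encoder and a certifier that match it up to a constant factor. In particular, certifying a small constant fraction of the distance between classes costs $\Theta(\sqrt D\ln(1/\alpha))$ queries.
- We find the sharp asymptotic limit for Gaussian noise with Monte Carlo certification. It is smaller than the optimum by a factor of order $\sqrt{\ln N}$, although the attack is Euclidean.

## 2 Problem statement

### 2.1 Notation

Norms are Euclidean, $B(x,r)$ is a closed ball, and $\phi,\Phi$ are the standard normal density and distribution function. An *encoder* is a Borel map $f:\mathbb R^D\to S^{d-1}$. A *smoothing rule* is a Markov kernel $(Q_x)_{x\in\mathbb R^D}$ on $\mathbb R^D$ such that no $Q_x$ has an atom. Additive noise with a density is an example. The smoothed embedding is $g(x)=\int f\,dQ_x$.

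Given prototypes $c_1,\dots,c_K\in\mathbb R^d$, where $K\ge2$, an image $x$ is *$r$-robust with label $k$* if

$$\|g(y)-c_k\|<\|g(y)-c_j\|\qquad\text{for all }y\in B(x,r),\ j\ne k.$$

### 2.2 Few-shot episodes

A random *episode* consists of prototypes $c_1,\dots,c_K$ and test images $X_1,\dots,X_K$, one per class. We assume only that all the $X_k$ have the same marginal law $\mu$. This holds whenever the classes are drawn at random from one population. The prototypes may be computed in any way, from any number of shots. The encoder and the smoothing rule may depend on the law of the episode, but not on its realization.

The concentration function of $\mu$ is

$$\beta(r)=\sup_{\mu(S)\ge1/2}\mu\{x:\operatorname{dist}(x,S)\ge r\}.$$

For $\mu=\mathcal N(0,I)$, Gaussian isoperimetry gives $\beta(r)\le\frac12e^{-r^2/2}$ [5].

Our matching examples use *Gaussian episodes* with a parameter $\rho\in(0,1]$. The class centers are independent $\mathcal N(0,\rho I)$ vectors. Each image is its class center plus an independent $\mathcal N(0,(1-\rho)I)$ vector, so $\mu=\mathcal N(0,I)$. The constructions take one support image $s_k$ per class and set $c_k=f(s_k)$.

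### 2.3 Certifiers

A *certifier* receives $x$, a label $k$, a radius $r$ and the prototypes. It evaluates the encoder at no more than $n$ points, which it may choose randomly and adaptively. It then accepts or abstains. It is *$\alpha$-sound* if, for every encoder and every input such that $x$ is not $r$-robust with label $k$, it accepts with probability at most $\alpha$. This is the usual architecture-independent guarantee of randomized smoothing. A procedure that outputs a label and a radius is a special case: accept when the label is $k$ and the radius exceeds $r$.

A *Monte Carlo certifier* queries only $n$ independent samples from $Q_x$. The certified accuracy is

$$CA(r)=\frac1K\sum_{k=1}^K\mathbb P[\text{the certifier accepts }(X_k,k,r)].$$

A constant classifier already achieves $1/K$.

## 3 Limits of smoothed embeddings

### 3.1 Background

For Gaussian noise, $g$ is $L$-Lipschitz with $L=\sqrt{2/(\pi\sigma^2)}$ [2]. This certifies the radius $\gamma/L$, where $\gamma$ is the distance from $g(x)$ to the nearest decision boundary. On Gaussian episodes this certificate has $CA(r)\le 1/K+1/r$, even if $g$ is known exactly (Appendix A.4).

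Much larger radii exist. For $f(z)=z/\|z\|$, the vector $g(x)$ is a positive multiple of $x$. For fixed $K$ and $\rho$, the true robust radius is then $(1+o(1))\rho\sqrt{D/2}$ with probability tending to one. The theorems below describe the cost of closing this gap. Their proofs are in the Appendix.

### 3.2 Arbitrary smoothing rules

**Theorem 1 (Query lower bound).** *Fix any encoder, smoothing rule and law of episodes. Every $\alpha$-sound certifier with $n$ queries satisfies, for all $r>0$ and $t\ge4$,*

$$CA(r)\le\frac1K+e^{3n/t}\sqrt{\alpha+2e^{t^2/2}\beta(r)}. \tag{1}$$

*In particular, if $\mu=\mathcal N(0,I)$ and $r\ge6$, then*

$$CA(r)\le\frac1K+e^{5n/r}\sqrt{\alpha+e^{-r^2/4}}. \tag{2}$$

For example, if $e^{-r^2/4}\le\alpha\le0.01$, then $CA(r)\ge0.9$ requires $n\ge\frac1{25}\,r\ln(1/\alpha)$.

The idea is as follows. A certifier cannot notice a change of the encoder on a random set of density about $1/n$. Hence a certified prediction survives when Gaussian noise of size about $1/n$ per coordinate is added to the normal vector of the decision boundary, provided scores are clipped before they are averaged. A normal vector can be guessed to this precision, without seeing the episode, with probability $e^{-O(n^2)}$. But a score chosen without seeing the episode separates two balls of radius $r$ with probability at most $2\beta(r)$.

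**Remark 1.** The proof of (1) uses the attack norm only through $\beta$, so it applies to every attack norm. It uses the prototypes only through the hyperplane between two classes, so it also covers cosine classifiers and linear heads fitted to the episode.

**Theorem 2 (Matching construction).** *Fix $K$ and $\rho$. There is a constant $C=O(\rho^{-2})$ with the following property. Let $r\to\infty$, with*

$$\alpha\le\tfrac12,\qquad D\ge Cr^2,\qquad n\ge Cr\ln(1/\alpha).$$

*Then there are an additive noise with a density, an encoder with $d\le Cr^2$, and an $\alpha$-sound Monte Carlo certifier such that $CA(r)\to1$ on Gaussian episodes.*

**Remark 2.** This cost comes from averaging a shared embedding. Suppose instead that each noisy image is first classified, using $f(z)=z/\|z\|$, and that the labels are put to a vote. If $\sigma$ is a small constant times $\sqrt D$, the correct label has probability at least $0.99$ on typical episodes. The certificate of [4] then gives radius $\Theta(\sqrt D)$ from $O(\ln(1/\alpha))$ samples.

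### 3.3 Gaussian noise

**Theorem 3 (Sharp limit for Gaussian noise).** *Consider Gaussian episodes with fixed $K$ and $\rho$, and additive noise $\mathcal N(0,\sigma^2I)$. Let $\alpha\to0$ and $N=n/\ln(1/\alpha)\to\infty$. For a fixed $\lambda>0$, put*

$$r=\lambda\,\frac{N}{2e\sqrt{\ln N}}.$$

*(a) For every choice of $D$, $d$, $\sigma$, encoder, prototypes and $\alpha$-sound Monte Carlo certifier,*

$$\limsup CA(r)\le\min\Big\{\frac{1+\lambda^{-2}}2,\ \frac1K+\frac1\lambda\Big\}.$$

*(b) If $\lambda<\rho$ and $D/(N^2\ln n)\to\infty$, then some $\sigma$, encoder and $\alpha$-sound Monte Carlo certifier give $CA(r)\to1$.*

For $\rho=1$, certified accuracy tending to one is therefore possible for every $\lambda<1$ and for no $\lambda>1$.

## 4 Certification protocols

Both protocols abstain unless the prototypes are distinct unit vectors. They draw $z_1,\dots,z_n\sim Q_x$. For each competing class $j\ne k$, they compute

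$$u_j=\frac{c_k-c_j}{\|c_k-c_j\|},\qquad h_{ij}=\langle u_j,f(z_i)\rangle.$$

### 4.1 Periodic noise

For Theorem 2, put $A=200/\rho$, $m=\lceil A^2r^2\rceil$ and $\tau=1/(A\sqrt m)$. Define

$$f(z)=\frac1{\sqrt m}(\cos z_l,\sin z_l)_{l\le m},\qquad S(z)=\sqrt{\frac2m}\sum_{l\le m}\cos z_l,\qquad w(z)=1+\frac13\sin S(z).$$

The noise has density $w/|\Omega|$ on the cube $\Omega=[-\pi R,\pi R]^D$, where $R$ is a large integer. Away from the boundary of the cube, a shift changes this density by a factor of at most two. An attack therefore cannot greatly amplify a region that the samples missed. Gaussian noise lacks this property.

> **Algorithm 1.** Let $\psi(h)=h-\min\{|h|,\ h^2/(A^2\tau)\}-\tau$. Accept if $\prod_{i=1}^n\big(1+\psi(h_{ij})/6\big)\ge1/\alpha$ for every $j\ne k$.

### 4.2 Gaussian noise

For Theorem 3(b), take $f(z)=z/\|z\|$ and $\sigma=\rho N/(\sqrt2\,e)$.

> **Algorithm 2.** Let $q=\Phi\big(\Phi^{-1}(1/N)+r/\sigma\big)$. Accept if $h_{ij}>q/(1-q)$ for every $i$ and every $j\ne k$.

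## 5 Limitations

The results are scaling laws, and we report no experiments. The constants in Theorems 1 and 2 are far apart, and the periodic noise is meant to establish tightness. At the default values $n=1000$ and $\alpha=10^{-3}$ of [2], bound (2) is informative only for $r$ above a thousand. The asymptotic expression in Theorem 3 is about $12$, in units of the standard deviation of a data coordinate.

Theorem 1 does not cover noise with atoms, nonlinear heads, or certifiers that use structural knowledge of the encoder, such as its Lipschitz constant. Theorem 3(a) is proved only for Monte Carlo certifiers.

## 6 Related work

Certificates for smoothed embeddings were given for few-shot learning [2] and retrieval [6], improved in [7], and developed for cosine similarity in [8]. Certificates for scalar scores can exploit their distribution [9] or their variance [10, 11]. Algorithm 2 is a one-threshold instance of the approach of [9]. What is new here is its asymptotic optimality.

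Barriers for $\ell_p$ attacks with $p>2$ appear in [12, 13], and the looseness of single-noise certificates is studied in [14]. Cohen et al. [4] note that their radius is at most $\sigma\Phi^{-1}(\alpha^{1/n})$. That ceiling grows without bound in $\sigma$, whereas ours holds after optimizing the noise and the encoder. We know of no earlier query lower bound for smoothed embeddings with this uniformity.

Several ingredients come from elsewhere. The use of concentration against a fixed classifier follows [15, 16]. Perturbing a normal vector and changing to a Gaussian prior is the device behind PAC-Bayesian margin bounds [17], and it is combined with truncation in [18]. The bounded-ratio noise is inspired by locally private mean estimation [19]. The product test in Algorithm 1 is a standard betting test [20].

## 7 Conclusion and future work

On Gaussian episodes, the constant radius of the Lipschitz certificate can be improved to order $N/\sqrt{\ln N}$ by changing the certifier. It can be improved to order $N$ by also changing the noise, until it reaches the scale $\sqrt D$. In the range of Theorem 1, no black-box method does better. It remains open to find the sharp constant for general noise and to treat nonlinear heads.

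## Appendix A. Proofs

### A.1 Preliminaries

Besides Gaussian isoperimetry, we use three published facts.

- **Šidák's inequality** [21]. A centered Gaussian vector $(W_i)$ satisfies $\mathbb P[\,|W_i|\le a_i\ \forall i\,]\ge\prod_i\mathbb P[|W_i|\le a_i]$. Integrating over level sets gives $\mathbb E\prod_iF(|W_i|)\ge\prod_i\mathbb EF(|W_i|)$ for continuous nonincreasing $F\ge0$.
- **The Gaussian Poincaré inequality** [5]. For $X\sim\mathcal N(0,I)$ and a Lipschitz map $M$, we have $\mathbb E\|M(X)-\mathbb EM(X)\|^2\le\mathbb E\|\nabla M(X)\|_F^2$.
- **The Gaussian shift bound** [4]. If $Q_x=\mathcal N(x,\sigma^2I)$, then $Q_y(E)\le\Phi\big(\Phi^{-1}(Q_x(E))+\|x-y\|/\sigma\big)$ for every event $E$.

**Reduction to two classes.** Run the certifier on the $K$ test images with independent coins. Let $P$ be the maximum, over pairs of classes, of the probability that both runs accept. Then

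$$CA(r)\le\min\Big\{\frac{1+P}2,\ \frac1K+\sqrt P\Big\}. \tag{3}$$

The first bound holds because the two acceptance probabilities of any pair sum to at most $1+P$. For the second, the number $Y$ of acceptances satisfies $\mathbb EY(\mathbb EY-1)\le\mathbb E[Y(Y-1)]\le K^2P$.

Fix a pair of classes, denoted $+$ and $-$. If $c_+\ne c_-$, put

$$u=\frac{c_+-c_-}{\|c_+-c_-\|},\qquad b=\frac{\langle u,c_++c_-\rangle}2.$$

An embedding is strictly closer to $c_+$ exactly when its inner product with $u$ exceeds $b$. Call the episode *degenerate* if $c_+=c_-$ or $|b|\ge1$; when $c_+=c_-$, let $u$ be any fixed unit vector. In a degenerate episode one of the two images is not robust, so both runs accept with probability at most $\alpha$.

**Lemma 1 (Hidden modification).** *Let $\kappa:\mathbb R^D\to[0,1]$ be Borel, let $u'$ be a unit vector, and put*

$$\tilde g(y)=\int\big(\kappa f+(1-\kappa)u'\big)\,dQ_y.$$

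*Suppose that, for some $y\in B(x,r)$ and $j\ne k$, the vector $\tilde g(y)$ is strictly closer to $c_j$ than to $c_k$. Run an $\alpha$-sound certifier on $(x,k,r)$ with the encoder $f$, and let $z_i$ be its queries. Then*

$$\mathbb E\Big[\mathbf 1\{\text{accept}\}\prod_i\kappa(z_i)\Big]\le\alpha.$$

*Proof.* Partition $\mathbb R^D$ into cubes $I$ of side $\delta$, and give them independent labels $U_I$, uniform on $[0,1]$. For $z\in I$, set $f'(z)=f(z)$ if $U_I<\kappa(z)$, and $f'(z)=u'$ otherwise. Every realization of $f'$ is an encoder.

The vector $\int f'dQ_y$ has mean $\tilde g(y)$. By independence, its total variance is at most $\sum_IQ_y(I)^2$. This tends to zero as $\delta\to0$, because $Q_y$ has no atoms. Hence $x$ fails to be $r$-robust with label $k$ for $f'$ with probability $1-o(1)$. By soundness, the run on $f'$ accepts with probability at most $\alpha+o(1)$.

Now fix the certifier's coins, and hence its run on $f$. The run on $f'$ is identical if, for every $i$, the label of the cube containing $z_i$ is below $\kappa(z_i)$. This event has probability

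$$\prod_{I\text{ queried}}\ \min_{z_i\in I}\kappa(z_i)\ \ge\ \prod_i\kappa(z_i).$$

Average over the coins and let $\delta\to0$. ∎

### A.2 Proof of Theorem 1

**Step 1: scores that do not depend on the episode.** Let $\operatorname{clip}$ denote truncation to $[-1,1]$. For $v\in\mathbb R^d$, define

$$s_v(y)=\int\operatorname{clip}\langle v,f(z)\rangle\,Q_y(dz).$$

Say that $v$ *separates* if $s_v(y_+)>s_v(y_-)$ for all $y_+\in B(X_+,r)$ and $y_-\in B(X_-,r)$. The complement of this event is a projection of a Borel set, so the event is universally measurable.

Fix $v$, and let $M$ be a median of $s_v$ under $\mu$. If $v$ separates, then either $B(X_+,r)$ misses $\{s_v\le M\}$ or $B(X_-,r)$ misses $\{s_v\ge M\}$. Both sets have measure at least $1/2$. Therefore

$$\mathbb P[v\text{ separates}]\le2\beta(r)\qquad\text{for every fixed }v. \tag{4}$$

**Step 2: a random normal vector.** Given the episode, draw $\xi$ uniformly from $(1/2,1)$ and $G\sim\mathcal N(0,I-uu^\top)$, independently of each other and of the certifier's coins. Put

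$$V=\frac{(t-\xi)u+G}{t}.$$

Conditionally on the episode, the density of $tV$ with respect to $\mathcal N(0,I_d)$ is at most

$$\frac2{\phi(t-1/2)}=2\sqrt{2\pi}\,e^{-t/2+1/8}\,e^{t^2/2}\le e^{t^2/2},$$

since $t\ge4$. The reference measure does not depend on the episode. Fubini's theorem and (4) thus give

$$\mathbb P[V\text{ separates}]\le2e^{t^2/2}\beta(r). \tag{5}$$

**Step 3: comparison with a sparse modification.** Let $h(z)=\langle u,f(z)\rangle$, and write

$$\langle G,f(z)\rangle=\sqrt{1-h(z)^2}\;W_z,$$

with $W_z=0$ when $|h(z)|=1$. Given the episode, $(W_z)$ is a centered Gaussian process with variances at most one. Define

$$\kappa(z)=\Big(1-\frac{1+W_z^2}t\Big)_+.$$

For either sign,

$$1\pm\langle V,f\rangle=\Big(1-\frac\xi t\Big)(1\pm h)+\frac{\xi\pm\langle G,f\rangle}t.$$

Since $\xi>1/2$ and $1/2-|a|\ge-a^2/2$ for every real $a$,

$$\xi\pm\langle G,f\rangle\ge-\tfrac12(1-h^2)W_z^2\ge-(1\pm h)W_z^2.$$

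It follows that $1\pm\langle V,f\rangle\ge(1\pm h)\big(1-(\xi+W_z^2)/t\big)$. Hence

$$1\pm\operatorname{clip}\langle V,f\rangle\ge\kappa\,(1\pm h), \tag{6}$$

with strict inequality wherever the right side is positive. Here strictness comes from $\xi<1$. Clipping preserves both claims because the right side lies in $[0,2)$.

**Step 4: soundness.** Fix a nondegenerate episode and a value of $(\xi,G)$ for which $V$ does not separate. There are $y_\pm\in B(X_\pm,r)$ with $s_V(y_+)\le s_V(y_-)$. Thus $s_V(y_+)\le b$ or $s_V(y_-)\ge b$.

In the first case, take $u'=-u$ in Lemma 1. Then

$$1+\langle u,\tilde g(y_+)\rangle=\int\kappa\,(1+h)\,dQ_{y_+}<1+b.$$

Indeed, if the integral is zero, this follows from $b>-1$. Otherwise the strict form of (6) makes it smaller than $1+s_V(y_+)$. So Lemma 1 applies to the run at $X_+$. In the second case, the other sign in (6), with $u'=u$, shows that it applies to the run at $X_-$.

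Let $z_i$ list the at most $2n$ queries of both runs. Since $\kappa\le1$, for every episode (degenerate or not) and every $(\xi,G)$ we obtain

$$\mathbb E_{\rm coins}\Big[\mathbf 1\{\text{both accept}\}\prod_i\kappa(z_i)\Big]\le\alpha+\mathbf 1\{V\text{ separates}\}. \tag{7}$$

**Step 5: averaging.** Both runs use the original encoder. Given the episode, their queries and decisions are therefore independent of $G$. By Šidák's inequality,

$$\mathbb E_G\prod_i\kappa(z_i)\ge\prod_i\mathbb E_G\,\kappa(z_i)\ge(1-2/t)^{2n}\ge e^{-6n/t}.$$

Average (7) and apply (5). This gives

$$P\le e^{6n/t}\big(\alpha+2e^{t^2/2}\beta(r)\big),$$

and (3) yields (1). Taking $t=r/\sqrt2$ yields (2). ∎

### A.3 Proof of Theorem 2

Use the construction of Section 4.1, with $r\ge2$. Let $\mathbb E_U$ denote the uniform average over a period, which equals the average over any translate of $\Omega$. Under it, $S$ is symmetric, $\mathbb E_US^2=1$, and $\mathbb E_US^4=3-3/(2m)\le3$. In particular, $\mathbb E_Uw=1$, so the noise is well defined.

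**Soundness.** Consider an arbitrary encoder $f'$ and a competitor $j$, and put $h=\langle u_j,f'\rangle\in[-1,1]$. For $y\in B(x,r)$, let

$$\Lambda(z)=\frac{w(z-y)}{w(z-x)}\in[1/2,2].$$

Since $w\ge2/3$ and the sine is 1-Lipschitz,

$$\int(\Lambda-1)^2dQ_x\le\frac16\,\mathbb E_U\big(S(z-y)-S(z-x)\big)^2=\frac1{3m}\sum_{l\le m}\big(1-\cos(x_l-y_l)\big)\le\frac{r^2}{6m}\le\frac1{6A^2}.$$

The integrals $\int h\,dQ_y$ and $\int h\Lambda\,dQ_x$ differ by at most $\frac43|(x+\Omega)\triangle(y+\Omega)|/|\Omega|$. Choose $R$ so that this is at most $\tau/2$ whenever $\|x-y\|\le r$.

From $|\Lambda-1|\le1$ and the arithmetic–geometric mean inequality,

$$|h|\,|\Lambda-1|\le\min\Big\{|h|,\frac{h^2}{A^2\tau}\Big\}+A^2\tau(\Lambda-1)^2.$$

Combining these three estimates gives

$$\int h\,dQ_y\ge\int\psi(h)\,dQ_x+\tau-\frac\tau6-\frac\tau2\ge\int\psi(h)\,dQ_x.$$

If $x$ is not $r$-robust with label $k$, the left side is nonpositive for some $j$ and $y$. For that $j$, the factors in Algorithm 1 are independent and have mean at most one. They are positive because $|\psi|\le3$. By Markov's inequality, their product reaches $1/\alpha$ with probability at most $\alpha$.

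**The margin.** Now use the encoder $f$ of Section 4.1. The noise is even in each coordinate and exchangeable in the first $m$ coordinates. Hence $g=\eta f$, where

$$\eta=\frac{\mathbb E_U[S\sin S]}{3\sqrt{2m}}\ge\frac{\mathbb E_U[S^2-S^4/6]}{3\sqrt{2m}}\ge\frac1{9\sqrt m}.$$

We have $\langle f(x),f(s)\rangle=m^{-1}\sum_{l\le m}\cos(x_l-s_l)$. As $m\to\infty$, this converges in probability to $e^{\rho-1}$ for images of the same class, and to $e^{-1}$ for images of different classes. Also $\|c_k-c_j\|\le2$ and $(e^\rho-1)/(2e)>\rho/6$. So, with probability tending to one,

$$\langle u_j,f(X_k)\rangle\ge\rho/6\qquad\text{for all }j\ne k.$$

Fix such an episode, and let $h=\langle u_j,f(z)\rangle$ with $z\sim Q_{X_k}$. Then

$$\mathbb Eh\ge\frac\rho{54\sqrt m}\ge3\tau,\qquad\mathbb Eh^2\le\frac43\,\mathbb E_Uh^2=\frac2{3m}.$$

**Acceptance.** Since $A^2\tau^2=1/m$, these bounds give $\mathbb E\psi(h)\ge\tau$. From $|\psi(h)|\le2|h|+\tau$ we get $\mathbb E\psi(h)^2\le6/m$.

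Put $\ell=\ln(1+\psi(h)/6)$. For $|a|\le1/2$, we have $\ln(1+a)\ge a-a^2$ and $|\ln(1+a)|\le2|a|$. Since $1/m\le\tau/r\le\tau/2$,

$$\mathbb E\ell\ge\frac\tau6-\frac1{6m}\ge\frac\tau{12},\qquad\mathbb E\ell^2\le\frac1m.$$

Take $C=48A^2$. Then $m\le D$, $d=2m\le Cr^2$, and $n\tau/24\ge\ln(1/\alpha)$. By Chebyshev's inequality, the test against $j$ fails with probability at most

$$\frac{n/m}{(n\tau/24)^2}=\frac{576A^2}n\to0.$$

A union bound over the $K-1$ competitors completes the proof. ∎

### A.4 Proof of Theorem 3

Below, $Z\sim\mathcal N(0,I_D)$ and $\mathbf e_1$ is the first basis vector.

**Lemma 2.** *For $\theta\in[0,1]$ and $a,s\in\mathbb R$, let*

$$M(x)=\mathbb E\big[f(x+\sigma s\mathbf e_1+\sigma Z)\,(1-\theta\mathbf 1\{Z_1>a-s\})\big].$$

*If $X_+,X_-$ are independent standard Gaussian vectors, then $\mathbb E\|M(X_+)-M(X_-)\|^2\le2(1+\theta)^2/\sigma^2$.*

*Proof.* The map $M$ is the convolution of a bounded function with a kernel of bounded variation, so it is Lipschitz. Differentiating the kernel gives, for almost every $x$,

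$$\sigma\nabla M(x)=\mathbb E[FZ^\top]+\theta\,\phi(a-s)\,\bar f\,\mathbf e_1^\top.$$

Here $F$ is the random vector inside the expectation defining $M(x)$, and $\bar f$ is an average of $f$ over the hyperplane where the kernel jumps. Both have norm at most one. Bessel's inequality gives $\|\mathbb E[FZ^\top]\|_F^2\le\mathbb E\|F\|^2\le1$. Hence $\|\nabla M\|_F\le(1+\theta)/\sigma$, and the Poincaré inequality finishes the proof. ∎

The case $\theta=s=0$ gives the claim in Section 3.1. Two correct Lipschitz certificates of radius $r$ force $\|g(X_+)-g(X_-)\|\ge2Lr$. This has probability at most $\pi/(4r^2)$, and (3) applies.

**Part (a).** Fix $\epsilon\in(0,1/3)$. For a test image $x$, use

$$\kappa(z)=1-\theta\,\mathbf 1\{\langle z-x,\mathbf e_1\rangle>\sigma a\},\qquad y=x+\sigma s\mathbf e_1.$$

The parameters $\theta,a$ and $0<s\le r/\sigma$ are chosen below and do not depend on $x$. In Lemma 1 we then have

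$$\tilde g(y)=M(x)+qu',\qquad q=\theta\,\Phi(s-a),\qquad\|M(x)\|\le1-q.$$

For a Monte Carlo certifier, $\prod_i\kappa(z_i)=(1-\theta)^J$ with $J\sim\operatorname{Bin}(n,\Phi(-a))$. We will arrange that

$$\mathbb P\big[(1-\theta)^J<\alpha^{1-\epsilon}\big]=o(1). \tag{8}$$

Suppose that the episode is nondegenerate and $\|M(X_+)-M(X_-)\|<2q$. Then

$$\langle u,M(X_+)\rangle-q<b\qquad\text{or}\qquad\langle u,M(X_-)\rangle+q>b.$$

So Lemma 1 applies to one of the two runs. By (8), that run accepts with probability at most $\alpha^\epsilon+o(1)=o(1)$, uniformly in the episode. Therefore

$$P\le\mathbb P\big[\|M(X_+)-M(X_-)\|\ge2q\big]+o(1). \tag{9}$$

*Case $\sigma\le\sqrt N$.* Take $\theta=3/4$, $\Phi(-a)=N^{-2}$ and $s=a+1$. For large $N$ we have $s\le r/\sigma$. Since $\mathbb EJ=\ln(1/\alpha)/N$, Markov's inequality gives (8). Moreover, $q=\frac34\Phi(1)>1/2$, so the event in (9) is empty and $P=o(1)$.

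*Case $\sigma>\sqrt N$.* Take

$$\theta=\epsilon,\qquad\Phi(-a)=\frac{1-3\epsilon}{\epsilon N},\qquad s=\min\{r/\sigma,a\}.$$

Then $a=(1+o(1))\sqrt{2\ln N}$ and $\mathbb EJ=(1-3\epsilon)\epsilon^{-1}\ln(1/\alpha)\to\infty$. By Chebyshev's inequality, $J\le(1-2\epsilon)\epsilon^{-1}\ln(1/\alpha)$ with probability $1-o(1)$. On this event,

$$(1-\epsilon)^J\ge e^{-\epsilon J/(1-\epsilon)}\ge\alpha^{1-\epsilon},$$

which proves (8).

It remains to bound $\sigma q$ from below. If $s=a$, then $\sigma q\ge\epsilon\sqrt N/2\to\infty$. Otherwise $\sigma=r/s$. The Mills inequality $\phi(v)\ge v\Phi(-v)$ gives $\Phi(s-a)\ge\Phi(-a)e^{as-s^2/2}$. For large $a$,

$$\frac{e^{as-s^2/2}}s\ge(1-\epsilon)\,ea\qquad(0<s\le a).$$

For $s\le\epsilon a$, this follows from $e^v\ge ev$ with $v=(1-\epsilon)as$. For $s>\epsilon a$, the left side is at least $e^{\epsilon a^2/2}/a$. Consequently,

$$\sigma q\ge(1-3\epsilon)(1-\epsilon)\frac{r\,ea}N=(1-3\epsilon)(1-\epsilon)(1+o(1))\frac\lambda{\sqrt2}.$$

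Lemma 2, Markov's inequality and (9) now give

$$P\le\frac{(1+\epsilon)^2}{2\sigma^2q^2}+o(1)\le\frac{1+O(\epsilon)}{\lambda^2}+o(1).$$

Let $\epsilon\to0$ and apply (3).

**Part (b).** We first check that Algorithm 2 is sound. Consider any encoder $f'$ and competitor $j$, and put $h=\langle u_j,f'\rangle$ and $\ell=q/(1-q)$. If $Q_x(h\le\ell)>1/N$, the test passes with probability at most $(1-1/N)^n\le\alpha$. Otherwise the shift bound gives $Q_y(h\le\ell)\le q$ for every $y\in B(x,r)$. Then

$$\int h\,dQ_y>(1-q)\ell-q=0,$$

so class $k$ beats class $j$ on the whole ball.

Now take $f$ and $\sigma$ from Section 4.2. We have $r/\sigma=\lambda/(\rho\sqrt{2\ln N})$. Since $\phi(v)/\Phi(-v)\sim v$ as $v\to\infty$, it follows that $N\ell\to e^{\lambda/\rho}<e$.

Let $Z^{(1)},\dots,Z^{(n)}$ be the standardized noise samples. The law of large numbers, Gaussian tail bounds and $N^2\ln n=o(D)$ show that, with probability tending to one and uniformly in $i$ and $j\ne k$,

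$$\langle u_j,X_k\rangle=(1+o(1))\rho\sqrt{D/2},\qquad\sigma|\langle u_j,Z^{(i)}\rangle|=o(\sqrt D),\qquad\|X_k+\sigma Z^{(i)}\|=(1+o(1))\sigma\sqrt D.$$

On this event, for all $i$ and $j\ne k$,

$$h_{ij}=(1+o(1))\frac\rho{\sqrt2\,\sigma}=(1+o(1))\frac eN>\ell,$$

and Algorithm 2 accepts. ∎
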